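# Uncapacitated Lot Sizing with Backlogging: The Strength of Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** The facets of the uncapacitated lot-sizing polyhedron with backlogging can have exponentially large coefficients on the continuous variables, whereas the cuts used in computations have small ones. We determine the order of the worst-case relative gap, over all horizons, that remains when these coefficients are integers no larger than $K$. For nonnegative costs it is $\Theta(1/\log K)$. Coefficients of size $2^{\Theta(1/\varepsilon)}$ are therefore necessary and sufficient to guarantee a gap of at most $\varepsilon$. If the costs also have the Wagner–Whitin property, the worst-case gap is $\Theta(1/K^2)$. We also show that, for nonnegative costs, the unit-coefficient inequalities of Pochet and Wolsey always give a lower bound of at least one quarter of the optimum.

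**Keywords** Lot sizing · backlogging · valid inequalities · coefficient size · integrality gap

## 1 Introduction

In the *uncapacitated lot-sizing problem with backlogging* (ULSB), the demand for one item in each of $n$ periods is met by production in that period, in an earlier one, or in a later one. Production incurs a setup cost and a unit cost, and early and late production incur holding and backlogging costs. Dynamic programming solves the problem in polynomial time [12].

Without backlogging, inequalities with unit coefficients on the continuous variables describe the convex hull of solutions [1]. Pochet and Wolsey [8] give unit-coefficient inequalities for ULSB and show that they do not suffice. Küçükyavuz and Pochet [7] obtain the convex hull by admitting arbitrary nonnegative integer coefficients. They exhibit a facet whose coefficients are Fibonacci numbers, yet the largest coefficient reported in their experiments is five. In this paper, we ask how much of the bound can be lost by using only small coefficients.

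Let $d_t\ge0$ be the demand in period $t$, and assume $d_{1n}:=\sum_t d_t>0$. Let $x_t,y_t,s_t,r_t$ be the setup, production, inventory and backlog variables, with costs $f_t,c_t,h_t,g_t$. All data are rational. Writing inner products by juxtaposition, ULSB is

$$Z:=\min\ fx+cy+hs+gr$$

$$s_{t-1}-r_{t-1}+y_t=d_t+s_t-r_t,\qquad 1\le t\le n,\tag{1}$$

$$y_t\le d_{1n}x_t,\qquad 1\le t\le n,\tag{2}$$

with $y,s,r\ge0$, $x\in\{0,1\}^n$ and $s_0=r_0=s_n=r_n=0$. Let $\mathcal S$ be the convex hull of solutions and $\mathcal P$ the linear relaxation. We say that *edge* $k$ joins periods $k$ and $k+1$. For $a,b\in\mathbb R^{n-1}$, let

$$D_{ab}(j,t)=\sum_{k=j}^{t-1}a_k\ \text{ if } j\le t,\qquad D_{ab}(j,t)=\sum_{k=t}^{j-1}b_k\ \text{ if } j>t.$$

Küçükyavuz and Pochet [7, Proposition 5 and Theorem 2] show that $\mathcal S$ consists of the points of $\mathcal P$ that satisfy

$$\sum_j\alpha_jy_j\le\sum_j\sum_t d_t\bigl(\alpha_j-D_{\beta\gamma}(j,t)\bigr)^+x_j+\beta s+\gamma r\tag{3}$$

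for all nonnegative integer vectors $\alpha,\beta,\gamma$. Here $a^+=\max\{a,0\}$.

For a positive integer $K$, we say that (3) has *level* $K$ if no entry of $\alpha,\beta,\gamma$ exceeds $K$. Only the bound on $\alpha$ matters: if it holds, truncating $\beta$ and $\gamma$ at $K$ leaves the coefficients of $x$ unchanged and strengthens the inequality. Level 1 consists of the inequalities of [8], for which [7] gives an $O(n^4)$ separation algorithm.

*Example 1* For $n=4$, $\alpha=(0,1,2,0)$, $\beta=(0,0,1)$ and $\gamma=(1,1,0)$, we get the level 2 inequality

$$y_2+2y_3\le(d_2+d_3)x_2+(d_2+2d_3+d_4)x_3+s_3+r_1+r_2.\qquad\square$$

Let $\mathcal P_K$ be $\mathcal P$ with all inequalities of level $K$ added, and let $Z_K$ be the minimum cost over $\mathcal P_K$. Define

$$\varepsilon_K=\sup\frac{Z-Z_K}{Z},$$

where the supremum is over all horizons, demands and nonnegative costs with $Z>0$. Define $\varepsilon_K^{WW}$ in the same way for nonnegative costs with the *Wagner–Whitin property*, $-g_k\le c_{k+1}-c_k\le h_k$ for all $k$. We prove that

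$$\frac1{150(\ln K+5)}\le\varepsilon_K\le\min\Bigl\{\frac34,\frac4{\ln K}\Bigr\}\qquad(K\ge2),$$

$$\frac1{360K^2}\le\varepsilon_K^{WW}\le\frac{144}{(K-11)^2}\qquad(K\ge30),$$

and that $\varepsilon_1\le3/4$. To our knowledge, no bound on $Z/Z_K$ independent of the horizon was known for any fixed $K$.

Pochet and Wolsey [9] solve the Wagner–Whitin case with inequalities indexed by directed cycles. These have $\beta,\gamma\in\{0,1\}^{n-1}$ [7], but their production coefficients can grow with $n$. Van Vyve and Wolsey [11] trade the size of extended formulations against their strength. Goemans [5] compares classes of valid inequalities by their worst-case effect on the bound. Dey et al. [3] study approximation by sparse inequalities, and Faenza et al. [4] study knapsack inequalities of bounded pitch.

Our proofs borrow the radii used in facility location rounding [10], dependent rounding [2], the shifting technique [6], and the directed cycles of [9]. The lower bound for general costs was suggested by the Fibonacci facet of [7].

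*Outline.* Section 2 rewrites the inequalities of level $K$ as lower bounds on costs. Section 3 treats general costs, and Section 4 treats Wagner–Whitin costs. Section 5 records what remains open.

## 2 Valid Inequalities in Cost Form

Costs are nonnegative unless stated otherwise. Let $q_{jt}=c_j+D_{hg}(j,t)$ be the unit cost of serving period $t$ from period $j$. We use the facility location reformulation.

**Proposition 1** (Pochet and Wolsey [8]; see [7, Section 3]) *A point $(x,y,s,r)$ lies in $\mathcal S$ if and only if $0\le x\le1$ and there are $\lambda\ge0$ and shipments $0\le\tilde y_{jt}\le d_tx_j$ such that*

$$\sum_j\tilde y_{jt}=d_t,\quad y_j=\sum_t\tilde y_{jt},\quad s_k=\lambda_k+\sum_{j\le k<t}\tilde y_{jt},\quad r_k=\lambda_k+\sum_{t\le k<j}\tilde y_{jt}.$$

For nonnegative costs, we may set $\lambda=0$ and drop $x\le1$ without changing the optimum. Duality then gives

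$$Z=\max\Bigl\{dv:\ \sum_td_t(v_t-q_{jt})^+\le f_j\ \text{ for all } j\Bigr\}.\tag{4}$$

*Remark 1* Suppose that $v$ satisfies all constraints of (4) with equality. Consider a point as in Proposition 1 with $\tilde y_{jt}=d_tx_j$ when $v_t>q_{jt}$, with $\tilde y_{jt}=0$ when $v_t<q_{jt}$, and with $\lambda_k=0$ when $h_k+g_k>0$. Its cost is $dv$, so it is optimal and $Z=dv$. $\square$

Call $v\in\mathbb R_+^n$ a *potential* if $-g_k\le v_{k+1}-v_k\le h_k$ for all $k$. Let $H_t=\sum_{k<t}h_k$ and $G_t=\sum_{k<t}g_k$. The *windows* of period $t$ are the real intervals

$$I_t=[H_t-v_t,\ H_t],\qquad J_t=[G_t,\ G_t+v_t].$$

For a potential, **all four endpoints are nondecreasing in $t$**. We refer to this as monotonicity.

Fix a point of $\mathcal P$. Write $x\{\cdot\}$ for the sum of $x_j$ over a set of periods, and let

$$\Lambda_q(v)=\sum_{j,t}d_tx_j(v_t-q_{jt})^+.$$

By (1) and (2), $\sum_jx_j\ge1$. For $0\le\mu\le1$ we can therefore define

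$$\rho_t(\mu)=\min\bigl\{w\ge0:\ x\{j:q_{jt}\le w\}\ge\mu\bigr\}.$$

Since $-g_t\le q_{j,t+1}-q_{jt}\le h_t$ for every $j$, the vector $\rho(\mu)$ is a potential.

**Proposition 2** *Let $c',h',g'$ be nonnegative integer vectors, and let $q'_{jt}=c'_j+D_{h'g'}(j,t)$. For every real vector $v\in[0,K]^n$, every point of $\mathcal P_K$ satisfies*

$$c'y+h's+g'r\ge dv-\Lambda_{q'}(v).\tag{5}$$

*Proof* Define $\rho$ from $q'$. The concave function $w-\sum_jx_j(w-q'_{jt})^+$ is maximized over $[0,K]$ at $\min\{K,\rho_t(1)\}$. It suffices to prove (5) for this choice of $v_t$, which is an integer potential for $(h',g')$. Put

$$\alpha_j=(v_j-c'_j)^+,\qquad\beta_k=h'_k+v_k-v_{k+1},\qquad\gamma_k=g'_k+v_{k+1}-v_k.$$

These are nonnegative integers and $\alpha\le K$, so (3) holds. Moreover $D_{\beta\gamma}(j,t)=D_{h'g'}(j,t)+v_j-v_t\ge0$, so $(\alpha_j-D_{\beta\gamma}(j,t))^+=(v_t-q'_{jt})^+$. By (1),

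$$dv=vy+\sum_k(v_{k+1}-v_k)(s_k-r_k).\tag{6}$$

Using $vy\le c'y+\alpha y$ and (3) in (6) gives (5). $\square$

*Example 1 (cont.)* Take $c'=(0,0,0,1)$, $h'=(1,1,0)$, $g'=(0,0,1)$ and $v=(0,1,2,1)$. Then (5) is the inequality of Example 1, rewritten using (1). $\square$

The vector $v$ in Proposition 2 need not be a potential. This lets us treat different sets of periods with different inequalities. The next proposition accounts for the setup costs.

**Proposition 3** *For every point of $\mathcal P$ and every rational $V\ge0$, there are $\mu\in[0,1]$ and a rational potential $v$ such that $dv\le V$, with equality if $\mu<1$, and*

$$x\{j:q_{jt}<v_t\}\le\mu\le x\{j:q_{jt}\le v_t\}\quad\text{for all } t,\tag{7}$$

$$fx\ge\Lambda_q(v)+\mu(Z-dv).\tag{8}$$

*Proof* Let $0=\mu_0<\dots<\mu_m=1$ list $0$, $1$ and all subset sums of $x$ between them. If $d\rho(1)\le V$, take $\mu=1$ and $v=\rho(1)$. Otherwise, since $\rho(0)=0$, there is an $i$ with $d\rho(\mu_i)\le V<d\rho(\mu_{i+1})$. Both vectors satisfy (7) with $\mu=\mu_i$. So does their convex combination $v$ with $dv=V$.

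By (7), $v_t$ maximizes $\mu w-\sum_jx_j(w-q_{jt})^+$ over $w\in\mathbb R$. Comparing with an optimal solution $\bar v$ of (4), we get

$$\mu\,dv-\Lambda_q(v)\ge\mu Z-\Lambda_q(\bar v)\ge\mu Z-fx.\qquad\square$$

For $V=Z$, Proposition 3 gives $dv\le Z$ and $fx\ge\Lambda_q(v)+Z-dv$. Hence, to prove $\varepsilon_K\le\varepsilon$, it suffices to show that every point of $\mathcal P_K$ and every potential $v$ satisfy

$$cy+hs+gr\ge(1-\varepsilon)\,dv-\Lambda_q(v).\tag{9}$$

## 3 General Costs

**Theorem 1** *For every $M>1$, we have $\varepsilon_K\le(2+2M/K)/\ln M$. In particular, $\varepsilon_K\le4/\ln K$ for $K\ge2$.*

The proof uses the following rounding. For $a\in\mathbb R_+^{n-1}$ and $U$ uniform on $[0,1)$, the *shifted rounding* of $a$ is

$$\hat a_k=\lfloor U+a_1+\dots+a_k\rfloor-\lfloor U+a_1+\dots+a_{k-1}\rfloor.$$

Its expectation is $a$. The sum of $\hat a$ over consecutive edges is at least the integer part of the corresponding sum of $a$.

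**Proposition 4** *Let $c',h',g'$ be nonnegative real vectors with unit costs $q'$. Let $\Delta>0$ and $v\in[0,K\Delta]^n$. Every point of $\mathcal P_K$ satisfies*

$$c'y+h's+g'r\ge\sum_td_t(v_t-2\Delta)^+-\Lambda_{q'}(v).$$

*Proof* Let $\hat c=\lfloor c'/\Delta\rfloor$, and let $\hat h,\hat g$ be shifted roundings of $h'/\Delta,g'/\Delta$. The resulting unit costs satisfy $\Delta\hat q_{jt}\ge q'_{jt}-2\Delta$. For $\hat v_t=(v_t/\Delta-2)^+$, it follows that $\Delta(\hat v_t-\hat q_{jt})^+\le(v_t-q'_{jt})^+$. Apply Proposition 2 to $(\hat c,\hat h,\hat g,\hat v)$, multiply by $\Delta$ and take expectations. $\square$

*Proof* **[Proof of Theorem 1.]** Let $v$ be a potential. Put $\theta_i=M^{i+U}$ for $i\in\mathbb Z$, with $U$ uniform on $[0,1)$, and let $T_i=\{t:\theta_i\le v_t<\theta_{i+1}\}$. We divide the costs among these classes. With $|\cdot|$ denoting length, define

$$A_i=\bigcup_{t\in T_i}I_t\ \setminus\bigcup_{t:\,v_t<\theta_i}I_t,\qquad h^i_k=|A_i\cap[H_k,H_{k+1}]|,\qquad c^i_j=|[0,c_j]\cap[\theta_i,\theta_{i+1}]|.$$

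Define $g^i$ in the same way from $G$ and the windows $J_t$. The sets $A_i$ are disjoint, so $\sum_ih^i\le h$. Likewise $\sum_ig^i\le g$ and $\sum_ic^i\le c$.

Let $q^i$ be the unit costs for $(c^i,h^i,g^i)$. We claim that

$$q^i_{jt}\ge\min\{q_{jt},v_t\}-2\theta_i\qquad\text{for } t\in T_i\text{ and all } j.\tag{10}$$

By monotonicity, a window shorter than $\theta_i$ can meet $I_t$ only within distance $\theta_i$ of an endpoint of $I_t$. Thus $A_i$ contains all points strictly between $H_t-v_t+\theta_i$ and $H_t-\theta_i$ when the former is smaller. The same holds for $J_t$.

If $D_{hg}(j,t)\ge v_t-\theta_i$, this gives $D_{h^ig^i}(j,t)\ge v_t-2\theta_i$. Otherwise it gives $D_{h^ig^i}(j,t)\ge D_{hg}(j,t)-\theta_i$, to which we add $c^i_j\ge\min\{c_j,v_t\}-\theta_i$. In both cases (10) follows.

Let $v^i_t=(v_t-2\theta_i)^+$ for $t\in T_i$, and $v^i_t=0$ otherwise. By (10), $\sum_i\Lambda_{q^i}(v^i)\le\Lambda_q(v)$. Apply Proposition 4 to $(c^i,h^i,g^i,v^i)$ with $\Delta=M\theta_i/K$, and sum over the nonempty classes:

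$$cy+hs+gr\ge dv-\Lambda_q(v)-\Bigl(2+\frac{2M}K\Bigr)\sum_i\sum_{t\in T_i}d_t\theta_i.$$

If $v_t>0$, the threshold $\theta_i$ of the class containing $t$ has expectation $v_t\int_0^1M^{-u}\,du\le v_t/\ln M$. Taking expectations proves (9). The second assertion is the case $M=K$. $\square$

*Remark 2* If all demands are positive, an optimal $v\ge0$ in (4) has $v_t\le c_t+f_t/d_t$. One application of Proposition 4 then gives

$$Z-Z_K\le\frac{2d_{1n}}K\max_t\,(c_t+f_t/d_t).$$

So the relative gap is $O(1/K)$ whenever this maximum is within a constant factor of the average cost $Z/d_{1n}$. $\square$

Theorem 1 gives no information for small $K$. A different division of the costs handles level 1, and hence all levels.

**Theorem 2** *For nonnegative costs, $Z\le4Z_1$.*

*Proof* Let $v$ be a potential, and let $z_t$ be the midpoint of $I_t$. Monotonicity gives $|v_t-v_{t'}|/2\le|z_t-z_{t'}|$. Hence the 1-Lipschitz function

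$$R(z)=\min_t\{v_t/2+|z-z_t|\}$$

satisfies $R(z_t)=v_t/2$. For $\theta>0$, let $m_\theta(z)=1/R(z)$ if $R(z)\ge\theta$, and $m_\theta(z)=0$ otherwise. Then $\int_0^\infty m_\theta(z)\,d\theta\le1$. We claim that

$$\int_{H_t-v_t+\theta}^{H_t}m_\theta(z)\,dz>1\qquad\text{if } v_t\ge4\theta.\tag{11}$$

Write $a=v_t/2$. The range of integration contains $[z_t-a/2,z_t+a]$. On $[z_t-a/2,z_t]$ we have $\theta\le R(z)\le a+|z-z_t|$, so this part contributes at least $\ln(3/2)$.

If $R\ge a/2$ throughout $[z_t,z_t+a]$, that part contributes at least $\ln2$ in the same way. Otherwise let $z'$ be its first point with $R(z')=a/2$. Then $z'\ge z_t+a/2$, and $\theta\le R(z)\le a/2+z'-z$ on $[z'-a/2,z']$. The contribution is again at least $\ln2$. As $\ln3>1$, the claim follows.

Let $h^\theta_k=\int_{H_k}^{H_{k+1}}m_\theta(z)\,dz$, and define $g^\theta$ symmetrically from the windows $J_t$. Let $c^\theta_j=1$ if $c_j>\theta$, and $c_j^\theta=0$ otherwise. The integrals of $c^\theta,h^\theta,g^\theta$ over $\theta$ are at most $c,h,g$.

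Apply Proposition 2 with $K=1$ to $c^\theta$, shifted roundings of $h^\theta$ and $g^\theta$, and the indicator vector of $\{t:v_t\ge4\theta\}$. By (11), for such $t$ the rounded unit cost from $j$ is zero only if $c_j\le\theta<v_t-D_{hg}(j,t)$. Taking expectations gives

$$c^\theta y+h^\theta s+g^\theta r\ge\sum_{t:\,v_t\ge4\theta}d_t\Bigl(1-x\{j:c_j\le\theta<v_t-D_{hg}(j,t)\}\Bigr).$$

For fixed $j,t$, the condition in braces holds on a set of $\theta$ of length $(v_t-q_{jt})^+$. Integrating over $\theta$ gives (9) with $\varepsilon=3/4$. $\square$

Costs of arbitrary sign can be treated by changing the baseline.

**Corollary 1** *Let the costs be arbitrary, subject to $h+g\ge0$. Let $Z_F$ be the optimal value of the linear relaxation with (2) deleted. Then $Z-Z_K\le\varepsilon_K(Z-Z_F)$.*

*Proof* In all three problems, raising $x_j$ to 1 preserves feasibility. Replacing each negative $f_j$ by zero therefore shifts all three values equally. Next, subtract equations (1) from the objective, with optimal dual multipliers for $Z_F$. This again shifts all values equally, and leaves nonnegative costs with $Z_F=0$. $\square$

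We now show that the logarithm is unavoidable, even for valid inequalities not of the form (3). Let $e_k$ be the direction that increases both $s_k$ and $r_k$ by one. For a valid inequality $\pi p\ge\pi_0$, the numbers $w_k=\pi e_k$ are nonnegative, because $e_k$ is a recession direction of $\mathcal S$. They do not change when multiples of (1) are added.

We say that the inequality has *range at most $2K$* if any two positive $w_k$ have ratio at most $2K$. This covers every valid inequality whose inventory and backlog coefficients are integers of absolute value at most $K$. In particular, it covers all constraints of $\mathcal P_K$.

**Theorem 3** *For every $K\ge1$, there is an instance with nonnegative costs, $Z>0$ and $O(1+\log K)$ periods in which the valid inequalities of range at most $2K$ together leave a relative gap of at least $1/(150(\ln K+5))$.*

*Proof* Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers, and let $m$ be least with $F_{m-3}\ge4K$. From $F_i\ge((1+\sqrt5)/2)^{i-2}$ for $i\ge1$, we get $8\le m\le2.08\ln K+8.9$.

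*The instance.* There is one period for each pair $(a,b)$ with $1\le a\le b\le m$ and $b-a\in\{0,1,2,4\}$. Its *position* is $F_a+F_{b-1}$:

| Period | $(a,a)$ | $(a,a+1)$ | $(a,a+2)$ | $(a,a+4)$ |
|---|---|---|---|---|
| Position | $F_{a+1}$ | $2F_a$ | $F_{a+2}$ | $2F_{a+2}$ |

Order the periods by position, breaking ties arbitrarily. The holding cost of an edge is the difference between the positions of its ends, and $g=0$. Period $(a,b)$ has production cost $F_a$. Period $(i,i)$ has demand $d_i=14F_{m+1-i}$, which we call demand $i$. All other demands are zero.

Put $v_i=F_i$. Then

$$v_i-q_{(a,b),i}=\min\{F_i-F_a,\ F_{b-1}-F_{i-1}\}.$$

This is nonnegative for $a<i<b$, zero for $i\in\{a,b\}$, and nonpositive otherwise. Choose the setup costs so that the constraints of (4) are tight.

*An optimal point.* Each period $(a,b)$ with $a<b$ has $x=1/7$. It ships $d_i/7$ to demand $i$ for $a<i<b$, and $d_i/14$ for $i\in\{a,b\}$. Demand $i$ receives at most $(1+2+4)d_i/7$ in this way. Period $(i,i)$ has $x=1$ and ships the rest.

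Take $\lambda_k=0$ if $h_k>0$, and $\lambda_k$ sufficiently large otherwise. By Remark 1, this point $p^0$ is optimal, and

$$Z=14\sum_{i=1}^mF_iF_{m+1-i}\le14mF_m.$$

*A segment of optimal points.* A *shift* at $(a,b)$ moves one unit of its output from demand $a$ to demand $b$. On edges of positive cost, it raises the inventory by one between the positions of $(a,b)$ and $(b,b)$, and changes it nowhere else.

For $1\le a\le m-4$, let move $U_a$ consist of shifts at $(a,a+1)$, $(a+1,a+2)$ and $(a+2,a+4)$, and a reverse shift at $(a,a+4)$. It preserves $x$, $y$ and the amount received by each demand. It therefore changes $s_k$ and $r_k$ equally on every edge.

The interval $[2F_a,F_{a+2}]$ has length $F_{a-1}$ and no position in its interior. For $2\le a<m$, let $E_a$ be the direction $e_k$ of the edge spanning it, and put $E_1=0$. The four parts of $U_a$ add inventory on

$$[2F_a,F_{a+2}],\qquad[2F_{a+1},F_{a+3}],\qquad[F_{a+4},F_{a+5}],$$

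and remove it on $[2F_{a+2},F_{a+5}]$. Changes on edges of zero cost can be absorbed by $\lambda$. Thus $U_a$ has the effect $E_a+E_{a+1}-E_{a+2}$. By the Fibonacci recurrence,

$$\sum_{a=1}^{m-4}F_{m-3-a}(E_a+E_{a+1}-E_{a+2})=F_{m-3}E_2-E_{m-2}.$$

In this combination, period $(a,b)$ shifts at most $F_{m-b}$ units if $b-a=1$, and at most $F_{m+1-b}$ units otherwise. Since $F_{m+1-b}=d_b/14\le d_a/14$, the combination can be applied with either sign within the shipment bounds. Hence

$$p^0\pm(F_{m-3}E_2-E_{m-2})\in\mathcal S.\tag{12}$$

*The gap.* Take a valid inequality of range at most $2K$, and let $w=\pi E_2$ and $w'=\pi E_{m-2}$. By (12), its slack at $p^0$ is at least $|F_{m-3}w-w'|$. This is at least $w'$, because either $w=0$ or $F_{m-3}w\ge4Kw\ge2w'$.

Therefore $p^0-E_{m-2}$ satisfies every such inequality. Its cost is $Z-F_{m-3}$. Since $F_m\le5F_{m-3}$, the relative gap is at least $1/(70m)\ge1/(150(\ln K+5))$. $\square$

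## 4 Wagner–Whitin Costs

**Theorem 4** *For $K\ge30$, we have $\varepsilon_K^{WW}\le144/(K-11)^2$.*

We first fix the setting and prove two propositions. Equation (6), with $c$ in place of $v$, eliminates the production costs. It leaves the constant $cd\ge0$ and, by the Wagner–Whitin property, nonnegative holding and backlogging costs. So we may assume $c=0$, and then

$$q_{jt}=\max\{H_t-H_j,\ G_j-G_t\}.$$

Fix a point of $\mathcal P_K$, and let $N=\lfloor K/6\rfloor-1\ge4$. Take $\mu$ and $v$ from Proposition 3 with $V=2Z$. Scale the costs so that $h$ and $g$ are integer and every $v_t$ is an integer multiple of $2N+1$. Let $X_k=\sum_{j\le k}x_j$ for $0\le k\le n$.

A *forward mark* is a unit interval with integer endpoints contained in some $I_t$. It *covers* all such $t$. It lies *on edge* $k$ if it is contained in $[H_k,H_{k+1}]$, and on edge $0$ if it lies to the left of $H_1$. *Backward marks* are defined in the same way from $J_t$ and $G$, with edge $n$ for those to the right of $G_n$.

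By monotonicity, each mark covers consecutive periods. Period $t$ is covered by $v_t$ forward marks, all on edges $k<t$, and by $v_t$ backward marks, all on edges $k\ge t$.

**Proposition 5** *There are numbers $\xi_1\le\dots\le\xi_n$ such that:*

*(i) for a forward mark on edge $k<t$, we have $X_k\ge\xi_t$ if it covers $t$, and $X_k\le\xi_t$ otherwise;*

*(ii) for a backward mark on edge $k\ge t$, we have $X_k\le\xi_t+\mu$ if it covers $t$, and $X_k\ge\xi_t+\mu$ otherwise;*

*(iii) if a forward mark covers both $t$ and $t'$, then $|\xi_t-\xi_{t'}|\le1$.*

*Proof* Let

$$P_t^-=x\{j:H_j<H_t-v_t\},\qquad Q_t^-=x\{j:G_j<G_t+v_t\},$$

and define $P_t^+,Q_t^+$ with weak inequalities. From (7), $Q_t^--P_t^+\le\mu\le Q_t^+-P_t^-$. Thus $\xi_t=\max\{P_t^-,Q_t^--\mu\}$ is nondecreasing and satisfies

$$P_t^-\le\xi_t\le P_t^+,\qquad Q_t^-\le\xi_t+\mu\le Q_t^+.$$

In (i), a covering mark has $H_{k+1}>H_t-v_t$, so $X_k\ge P_t^+$. Any other mark has $k=0$ or $H_k<H_t-v_t$, so $X_k\le P_t^-$. Part (ii) is symmetric.

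Finally, if a forward mark on edge $k$ covers $t$, then $k<t$ and $v_t>0$, so $X_k\le Q_t^-$. Hence $X_k-\mu\le\xi_t\le X_k$, which gives (iii). $\square$

Divide the periods into *blocks* according to the value of $\lfloor N\xi_t\rfloor$. Call the first and last periods of each block its *anchors*.

**Proposition 6** *The marks can be partitioned into classes with the following properties, where $n^+_{Ct}$ and $n^-_{Ct}$ count the forward and backward marks of class $C$ that cover $t$:*

*(i) $n^+_{Ct},n^-_{Ct}\le K$ for all $C$ and $t$;*

*(ii) $n^+_{Ct}=n^-_{Ct}$ if $t$ is an anchor;*

*(iii) $\sum_C|n^+_{Ct}-n^-_{Ct}|\le2v_t/N$ for all $t$.*

*Proof* Call an interval $Q$ with integer endpoints *left-safe* if $v_t\ge N|Q|$ whenever the left endpoint of $I_t$ is interior to $Q$. Define *right-safe* using right endpoints, and call $Q$ *safe* if it has either property. Unit intervals are safe, and both properties pass to subintervals.

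Every $Q\subseteq I_t$ with $|Q|\le v_t/(2N+1)$ is safe. Indeed, $I_t$ extends at least $N|Q|$ beyond $Q$ on one side. Suppose it is the right side. A window starting inside $Q$ ends no earlier than $I_t$, by monotonicity, so $Q$ is left-safe. The other case is symmetric.

Cut $[H_1-v_1,H_n]$ from left to right into longest possible safe intervals. Consecutive cuts interior to $I_t$ are at least $v_t/(2N+1)$ apart, since otherwise the interval between them could be extended by one. So at most $2N+1$ cuts are interior to $I_t$.

Next, cut at both endpoints of $I_{t'}$ for every anchor $t'$. An anchor adds at most one cut interior to $I_t$, and does so only if a forward mark covers both periods. By Proposition 5(iii), such anchors lie in at most $2N+1$ blocks, so there are at most $4N+2$ of them. We have obtained safe *segments* such that each $I_t$ overlaps at most $6N+4$ segments.

Form a digraph with nodes $0,\dots,n$ and one node for each segment:

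- A backward mark covering periods $a,\dots,b$ gives an arc $b\to a-1$.
- A forward mark in segment $Q$ covering periods $a,\dots,b$ gives arcs $a-1\to Q$ and $Q\to b$.

With $v_0=v_{n+1}=0$, the forward marks contribute $v_{k+1}-v_k$ to the outdegree minus the indegree of node $k$. The backward marks contribute the opposite amount. Segment nodes are also balanced, so the arcs decompose into simple directed cycles.

Each cycle defines a class, which receives the marks of its backward arcs. Suppose the cycle enters $Q$ by an arc of mark $e$ and leaves by an arc of mark $e'$. Its class receives $e$ if $Q$ is left-safe, and $e'$ otherwise. Every mark is assigned exactly once. A class has at most one mark per segment, so $n^+_{Ct}\le6N+4$.

Fix $t$, and follow the indicator $\mathbf 1[k\ge t]$ of the current numbered node around the cycle. A backward arc lowers it by one if its mark covers $t$, and otherwise leaves it unchanged. Let $e$ cover $a,\dots,b$ and let $e'$ cover $a',\dots,b'$. The passage through $Q$ changes the indicator by

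$$\mathbf 1[b'\ge t]-\mathbf 1[a>t].$$

This equals $\mathbf 1[e\text{ covers }t]$ unless exactly one of $b,b'$ is less than $t$. In that case the left endpoint of $I_t$ separates $e$ from $e'$, and so is interior to $Q$. Similarly, it equals $\mathbf 1[e'\text{ covers }t]$ unless the right endpoint of $I_t$ is interior to $Q$. Either discrepancy has size at most one.

Call $Q$ *critical* for $t$ if it is left-safe and has the left endpoint of $I_t$ in its interior, or is not left-safe and has the right endpoint in its interior. The changes around a cycle sum to zero. Hence $|n^+_{Ct}-n^-_{Ct}|$ is at most the number of critical segments on the cycle.

There are at most two critical segments, which gives $n^-_{Ct}\le6N+6\le K$. An anchor has none, which gives (ii). Each critical segment $Q$ lies on at most $|Q|\le v_t/N$ cycles, which gives (iii). $\square$

*Proof* **[Proof of Theorem 4.]** Fix a class $C$ and a period $t$. List, with multiplicity, the edges $k_1\ge k_2\ge\cdots$ of its forward marks with $k<t$, and the edges $k'_1\le k'_2\le\cdots$ of its backward marks with $k\ge t$. Covering marks come first in each list. Put $a_i=X_{k_i}$, $b_i=X_{k'_i}-\mu$ and

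$$\Phi_{Ct}(\xi)=\sum_i(a_i-\xi)^++\sum_i(\xi-b_i)^+.$$

By Proposition 5, only covering marks contribute at $\xi_t$, and $n^-_{Ct}-n^+_{Ct}$ is a subgradient there.

Over all classes, for $j\le t$ exactly $(v_t-q_{jt})^+$ forward marks covering $t$ lie on edges $k<j$. For $j>t$, the same number of backward marks covering $t$ lie on edges $k\ge j$. Therefore

$$\sum_C\Phi_{Ct}(\xi_t)=\mu v_t-\sum_jx_j(v_t-q_{jt})^+.\tag{13}$$

Let $t_1\le t\le t_2$ be the anchors of the block of $t$. By Proposition 6(ii), $\xi_{t_1}$ minimizes $\Phi_{Ct_1}$ and $\xi_{t_2}$ minimizes $\Phi_{Ct_2}$. Each difference $\Phi_{C,\tau+1}-\Phi_{C\tau}$ is nonincreasing in $\xi$. Thus $\Phi_{Ct}$ is nonincreasing up to $\xi_{t_1}$ and nondecreasing from $\xi_{t_2}$ on. It has a minimizer within $1/N$ of $\xi_t$, and convexity gives

$$\min\Phi_{Ct}\ge\Phi_{Ct}(\xi_t)-|n^+_{Ct}-n^-_{Ct}|/N.\tag{14}$$

Set $a_0=\infty$ and $b_0=-\infty$. Beyond the ends of the lists, set $a_i=-\infty$ and $b_i=\infty$. Let $u=u_{Ct}$ be the largest index at most $\max\{n^+_{Ct},n^-_{Ct}\}$ with $a_u\ge b_u$. By Propositions 5 and 6,

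$$\min\{n^+_{Ct},n^-_{Ct}\}\le u\le K,\qquad a_{u+1}\le b_{u+1}.$$

Evaluating $\Phi_{Ct}$ at a point between $\max\{b_u,a_{u+1}\}$ and $\min\{a_u,b_{u+1}\}$ shows that $\sum_{i=1}^u(a_i-b_i)\ge\min\Phi_{Ct}$.

For $1\le k<n$, let $h^C_k$ and $g^C_k$ count the forward and backward marks of $C$ on edge $k$. Then $(u-D_{h^Cg^C}(j,t))^+$ is the number of $i\le u$ with $k_i<j\le k'_i$. Proposition 2, with zero production costs and the vector $(u_{Ct})_t$, gives

$$h^Cs+g^Cr\ge\sum_td_t\sum_{i=1}^{u_{Ct}}(1-X_{k'_i}+X_{k_i})\ge\sum_td_t\bigl((1-\mu)u_{Ct}+\min\Phi_{Ct}\bigr).$$

We have $\sum_Ch^C\le h$ and $\sum_Cg^C\le g$. Proposition 6(iii) gives $\sum_Cu_{Ct}\ge(1-2/N)v_t$. Sum over the classes, use (13), (14) and Proposition 6(iii), and add (8):

$$fx+hs+gr\ge\mu Z+(1-\mu)\Bigl(1-\frac2N\Bigr)dv-\frac{2}{N^2}\,dv.$$

Here $N\ge4$ and $dv\le2Z$, with equality if $\mu<1$. So the right side is at least $(1-4/N^2)Z$. Since $N\ge(K-11)/6$, the theorem follows. $\square$

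The quadratic rate is best possible.

**Theorem 5** *For $K\ge1$, we have $\varepsilon_K^{WW}\ge1/(360K^2)$. This holds even with unit demands, $c=0$, and holding and backlogging costs in $\{0,1\}$.*

*Proof* Let $N=4K$, and number the periods $0,\dots,2N+1$. Take unit demands and $c=0$. Let $(h_k,g_k)=(1,0)$ for $0\le k\le N$ and $(h_k,g_k)=(0,1)$ for $N<k\le2N$. Put $v_t=\min\{t,2N+1-t\}$, and choose $f$ to make the constraints of (4) tight. Define

$$t_j^-=\max\{0,j-N-1\},\qquad t_j^+=\min\{2N+1,j+N\}.$$

The quantity $v_t-q_{jt}$ equals $v_j$ at $t=j$. It drops by one across each edge $k\ge N$ going right, and across each edge $k<N$ going left. So it is nonnegative between $t_j^-$ and $t_j^+$, zero at both, and nonpositive outside.

Let $\eta=1/(6N)$. Each period $1\le j\le2N$ has $x_j=2\eta$. It ships $\eta$ to each of $t_j^-$ and $t_j^+$, and $2\eta$ to every period strictly between them. Periods $0$ and $2N+1$ have $x=1$. They supply the remaining demand of the periods $t<N$ and $t>N$, respectively, and each ships $1/6$ to period $N$. With $\lambda=0$, Remark 1 shows that this point $p^0$ is optimal and that $Z=N(N+1)$.

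Consider an inequality (3) of level $K$, and put $\delta_{jt}=\alpha_j-D_{\beta\gamma}(j,t)$. Its slack at $p^0$ is the sum of nonnegative terms

$$\sigma=\sum_{j,t}\bigl[(x_j-\tilde y_{jt})\delta_{jt}^++\tilde y_{jt}(-\delta_{jt})^+\bigr].\tag{15}$$

Let $\beta_L,\gamma_L$ be the sums of $\beta,\gamma$ over the edges $k<N$, and let $\beta_R,\gamma_R$ be the sums over $k\ge N$.

We have $\delta_{00}-\delta_{0N}=\beta_L$, and both $1-\tilde y_{00}$ and $\tilde y_{0N}$ are at least $N\eta$. So $j=0$ contributes at least $N\eta\beta_L$ to (15). Likewise $j=2N+1$ contributes at least $N\eta\gamma_R$. The other periods contribute at least

$$\eta\,\Bigl|\sum_{j=1}^{2N}(\delta_{jt_j^-}-\delta_{jt_j^+})\Bigr|\ge\eta\,|N\beta_R-(N+1)\gamma_L|-N\eta(\beta_L+\gamma_R).$$

Indeed, in this sum each $\beta_k$ with $k\ge N$ occurs $N$ times, each $\gamma_k$ with $k<N$ occurs $N+1$ times, and every other entry occurs at most $N$ times. Using also the single term of (15) with $(j,t)=(N,0)$, we get

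$$\sigma\ge\eta\max\bigl\{|N\beta_R-(N+1)\gamma_L|,\ \gamma_L-K,\ N\beta_L\bigr\}.$$

If $\gamma_L<2K=N/2$, the distance from $(N+1)\gamma_L$ to the nearest multiple of $N$ is $\gamma_L$. Otherwise $\gamma_L-K\ge\gamma_L/2$. In both cases $\sigma\ge\eta\gamma_L/2$, and hence $\sigma\ge\eta(\beta_L+\gamma_L)/3$.

It follows that $p^0-\frac\eta3\sum_{k<N}e_k$ satisfies all inequalities of level $K$. These include $s,r\ge0$, and the other constraints of $\mathcal P$ are unaffected. The point therefore lies in $\mathcal P_K$. Its cost is $Z-1/18$, so the relative gap is at least $1/(18N(N+1))\ge1/(360K^2)$. $\square$

## 5 Concluding Remarks

For nonnegative costs, the level needed to guarantee a relative gap of at most $\varepsilon$ on all horizons is $2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. With the Wagner–Whitin property it is $\Theta(\varepsilon^{-1/2})$. Exponentially large coefficients are thus needed even for approximation, and speculative motives are what make them necessary.

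Our bounds match in order of growth, but their constants are far apart, and the exact value of $\varepsilon_1$ remains open. The guarantees concern the single-item problem. Whether they extend to multi-item models with linking constraints, such as those tested in [7], is also open.
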